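# Existence and Consistency of Fréchet Mean Bands for Real-Valued Curves under Time Warping

Claude

*Autonomous unpublished manuscript*

## 1 Setup and Motivation

In the latent deformation model of Carroll and Müller (2023), each normalized curve is a time-warped copy of one latent curve $\lambda$. Carroll (2026) estimates $\lambda$ by a Fréchet mean for the distance

$$d(f,g)=\inf_{\varphi\in\mathcal W}\|f\circ\varphi-g\|_\infty, \tag{1}$$

where $\mathcal W$ is the group of increasing homeomorphisms of $[0,1]$. That analysis depends on the population Fréchet variance being zero, which fails as soon as subjects differ in the number or relative heights of their peaks. With such amplitude variation a latent curve is in general not identified (Chakraborty and Panaretos, 2021), and the natural target becomes the Fréchet mean itself.

We therefore let $X_1,\dots,X_n$ be independent, fully observed copies of a random element $X$ of $C=C([0,1],\mathbb R)$, with law $P$, and put

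$$V(\mu)=E\,d^2(X,\mu),\qquad \hat V(\mu)=\frac1n\sum_{i=1}^n d^2(X_i,\mu),\qquad V^*=\inf_{\mu\in C}V(\mu),\qquad \hat V^*=\inf_{\mu\in C}\hat V(\mu). \tag{2}$$

The first obstacle is that $V$ may have no minimizer. Let $x$ increase from $-3$ to $3$, and let $x_a$ be the polygon with successive values $-3,\ a+1,\ a-1,\ 3$. Let $X$ equal $x$ or $x_U$ with probability $1/2$ each, where $U$ is uniform on $[-1,1]$. Since $d(x,x_a)=1$, we have $V\ge 1/4$. This value is approached by rising curves with a drop of size one at each level of a fine grid. A minimizer would be at distance $1/2$ from $x$ and from every $x_a$. It would thus have no drop larger than one, yet drop from $a+1/2$ to $a-1/2$ for every $a$. These drops would occupy uncountably many disjoint intervals, which is impossible.

The nearly optimal curves in this example fill a strip of constant width. We show that this is the only way in which existence fails. We adjoin to $C$ a class of interval-valued curves, called *bands*, which open from a point, keep a constant width, and close to a point. The main results are the following.

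- Every law with $E\|X\|_\infty^2<\infty$ has a Fréchet mean among the bands. Conversely, every band is the unique mean of some law, so none can be omitted.
- One estimator, whose tuning does not depend on the law, converges almost surely to the set of widest mean bands for every such law. The convergence is uniform up to warping and requires no smoothness.
- If the supremum norm and total variation of $X$ have finite fourth moments, then $\sqrt n(\hat V^*-V^*)$ has a limit law, which is normal when the mean band is unique. This holds whether or not a mean curve exists.

General theory does not give these results. The strong law of Ziezold (1977) concerns accumulation points of sample means, and in the example there are none. The convergence theorems of Schötz (2022) and Jaffe (2024) use compactness of balls or a weak substitute for it, either of which would force a mean curve to exist. The limit theorem of Dubey and Müller (2019) for the Fréchet variance assumes a bounded space, a unique mean, and entropy conditions.

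In computational geometry, (1) is known as the Fréchet distance (Alt and Godau, 1995). Krivošija et al. (2025) bound the excess risk of median curves for discrete versions of it, with a fixed number of vertices for both the data and the median. Our analysis is related to the signatures and visiting orders used for real-valued curves by Driemel et al. (2016) and Blank and Driemel (2024), and to the taut string of Davies and Kovac (2001). The idea of adjoining limits of rapid oscillations to restore existence is due to Young (1969).

We treat real-valued curves only. We do not choose a time axis for the mean, prove a rate for the band itself, or address computation.

Section 2 introduces bands and the estimator. Section 3 gives the results and outlines the argument, and Section 4 proves them.

## 2 The Widest-Band Estimator

We also use (1) for curves in $\mathbb R^2$, with the maximum norm. The value of $d$ is unchanged if both curves may be traversed with pauses, that is, composed with continuous nondecreasing surjections of $[0,1]$. Objects at distance zero are identified.

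An interval-valued curve $T(t)=[l(t),u(t)]$, with $l\le u$ continuous, is regarded as the plane curve $(l,u)$. This defines $\|T\|_\infty$ and $d(T,T')$. Its *midline*, *radius* and *oscillation* are

$$c=\tfrac12(l+u),\qquad r(T)=\tfrac12\max(u-l),\qquad \operatorname{osc}(T)=\max u-\min l.$$

We call $T$ a *band* if three conditions hold: $T(0)$ and $T(1)$ are single points; the set on which $u-l=2r(T)$ is an interval $[t_0,t_1]$; and $T(t)$ is nondecreasing under inclusion on $[0,t_0]$ and nonincreasing on $[t_1,1]$. The restriction of $c$ to $[t_0,t_1]$ is the *core* of $T$. We write $\mathcal B$ for the set of bands. It is closed under warping and uniform limits, and its elements of radius zero are the curves in $C$.

A *$\rho$-matching* of $x\in C$ with an interval-valued curve $T$ is a nondecreasing, possibly discontinuous map $s:[0,1]\to[0,1]$ with $s(0)=0$ and $s(1)=1$ such that, for all $t$,

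(M1) $T(t)\subset[x(s(t))-\rho,\ x(s(t))+\rho]$;

(M2) $\operatorname{dist}(x(v),T(t))\le\rho$ for all $v\in[s(t-),s(t+)]$.

Here $s(0-)=0$ and $s(1+)=1$. Every $v$ lies in $[s(t-),s(t+)]$ for some $t$, which we call a *partner* of $v$. Partners of increasing times are nondecreasing.

Let $D(x,T)$ be the infimum of the $\rho$ for which a $\rho$-matching exists. The definition gives

$$r(T)\le D(x,T),\qquad \big|\|x\|_\infty-\|T\|_\infty\big|\le D(x,T)\le\|x\|_\infty+\|T\|_\infty,\qquad d(x,c)\le D(x,T)+r(T). \tag{3}$$

For the last bound, traverse the graph of $s$ with its jumps filled in. Taking $s\in\mathcal W$ now shows that $D(x,\mu)=d(x,\mu)$ for curves $\mu$. Since $D$ is invariant under warping and 1-Lipschitz for the uniform norm in each argument,

$$|D(x,T)-D(x',T')|\le d(x,x')+d(T,T'). \tag{4}$$

We extend $V$ and $\hat V$ to $\mathcal B$ by using $D$ in place of $d$. The *mean bands* and the *widest mean bands* form the sets

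$$\mathcal M=\{T\in\mathcal B:V(T)=V^*\},\qquad \mathcal M^*=\{T\in\mathcal M:r(T)=r^*\},\qquad\text{where } r^*=\sup_{T\in\mathcal M}r(T).$$

Let $\hat V_1$ and $\hat V_2$ be the versions of $\hat V$ computed from the odd- and even-numbered observations. The estimator is defined in three steps.

Step 1. (Pilot) As a measurable function of the odd-numbered observations, select $\tilde\mu\in C$ with $\hat V_1(\tilde\mu)\le\inf_{\mu\in C}\hat V_1(\mu)+1/n$.

Step 2. (Validation) Form $\mathcal C_n=\{T\in\mathcal B:\hat V_2(T)\le\hat V_2(\tilde\mu)+n^{-1/5}\}$.

Step 3. (Widening) Select $\hat T_n\in\mathcal C_n$ with $r(\hat T_n)\ge\sup_{T\in\mathcal C_n}r(T)-1/n$.

The set $\mathcal C_n$ contains $\tilde\mu$, and its radii are bounded by (3), so these choices are always possible.

## 3 Results

Write $Q(x)=\|x\|_\infty+\mathrm{TV}(x)$, where TV denotes total variation. We use one of two moment conditions.

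(A1) $E\|X\|_\infty^2<\infty$.

(A2) $E\,Q(X)^4<\infty$.

Neither condition is affected by warping. For $X=(\lambda+Z)\circ H$ with $\lambda\in C$ and an arbitrary random warp $H$, (A1) holds for every continuous Gaussian process $Z$. Condition (A2) holds if, in addition, $\lambda$ and the paths of $Z$ are continuously differentiable.

**Main idea.** Replace a candidate mean $\mu$ by its range over a sliding window, chosen so that this range has length $2r$. The resulting band is at least as close as $\mu$ to every curve whose distance from $\mu$ is $r$ or more. If some curve $x$ is at distance about $r$ from $\mu$, the core of the band can only visit values of $x$, in their original order. The band is then about as simple as $x$, however complicated $\mu$ was. This yields compactness. A minimizing sequence can fail to converge only by imitating width through oscillation, and Step 3 prevents this by making the width as large as the data allow.

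**Lemma 1** (Filling)**.** *Let $\mu\in C$, let $h$ be 1-Lipschitz with $0\le h(t)\le\min(t,1-t)$, and set $T(t)=\mu([t-h(t),t+h(t)])$. Then*

$$D(x,T)\le\max\{d(x,\mu),r(T)\}\qquad\text{for all }x\in C. \tag{5}$$

*For $0\le r\le\operatorname{osc}(\mu)/2$, one may take for $h(t)$ the largest number in $[0,\min(t,1-t)]$ for which $T(t)$ has length at most $2r$. The result, denoted $F_r\mu$, is a band of radius $r$.*

The *$k$th zigzag* $\zeta_k$ of a band is defined as follows. On each cell $[j/k,(j+1)/k]$ it starts at $l(j/k)$, makes $k$ round trips to $u(j/k)$, and then moves to $l((j+1)/k)$, always linearly. The next lemma shows that $D$ is determined by $d$.

**Lemma 2** (Bands as limits)**.** *For $T\in\mathcal B$ and $x\in C$, we have $d(x,\zeta_k)\to D(x,T)$.*

For a continuous curve $f$, let $N_\epsilon(f)<\infty$ be the largest $k$ for which there are times $v_0<\dots<v_k$ with $|f(v_j)-f(v_{j-1})|\ge\epsilon$ for all $j$.

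**Lemma 3** (Complexity)**.** *(a) If $T\in\mathcal B$ and $D(x,T)<r(T)+\epsilon$, then $N_{3\epsilon}(T)\le N_\epsilon(x)+2r(T)/\epsilon+2$.*

*(b) The plane curves with $\|f\|_\infty\le R$ and $N_\epsilon(f)\le N$ can be covered by at most $(2R/\epsilon+2)^2\,25^N$ balls of $d$-radius $3\epsilon$.*

**Proposition 1** (Compactness)**.** *Every uniformly bounded sequence in $\mathcal B$ has a subsequence $T_k$ along which*

$$D(x,T_k)\to f(x)\ \text{ for all }x\in C,\qquad r(T_k)\to r_\infty,\qquad \operatorname{osc}(T_k)/2\to\bar r.$$

*For any such subsequence, $r_\infty\le\inf f\le\bar r$, and the following hold.*

*(a) If $r_\infty=\inf f$, a further subsequence converges in $d$ to a band.*

*(b) For each $r\in[\inf f,\bar r]$, some band $T$ of radius $r$ satisfies $D(\cdot,T)\le\max\{f,r\}$.*

**Theorem 1** (Existence)**.** *Under (A1), $\min_{T\in\mathcal B}V(T)=V^*$, and $\mathcal M^*$ is nonempty and compact for $d$. Moreover, let $T_k$ be any curves or bands with $V(T_k)\to V^*$.*

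*(a) Along a subsequence, and for some $T\in\mathcal M$, we have $D(x,T_k)\to D(x,T)$ at every $x$ in the support of $P$.*

*(b) If $\liminf r(T_k)\ge r^*$, then $d(T_k,\mathcal M^*)\to0$.*

The next result shows that the mean retains the shape of the data.

**Corollary 1** (Shape)**.** *Assume (A1).*

*(a) If $X$ almost surely has at most $K$ monotone pieces, then so does the core of every $T\in\mathcal M^*$. The same is true of an almost sure bound on total variation.*

*(b) If $X=(\lambda+Z)\circ H$ with $\lambda\in C$, $H\in\mathcal W$ and $E\|Z\|_\infty^2=\sigma^2$, then every mean band has radius at most $\sigma$, and its midline satisfies $d(c,\lambda)\le3\sigma$.*

When $\sigma=0$, the only mean is therefore the latent curve. In general, every band can occur.

**Theorem 2** (Minimality)**.** *For every $T\in\mathcal B$ there is a law with $\|X\|_\infty$ bounded whose only mean band, up to distance zero, is $T$. If $l$ and $u$ have bounded variation, this law can be chosen to satisfy (A2).*

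**Theorem 3** (Strong consistency)**.** *Under (A1), almost surely and for every choice made in Step 3,*

$$d(\hat T_n,\mathcal M^*)\to0\qquad\text{and}\qquad r(\hat T_n)\to r^*.$$

The pilot alone does not have this property. The proof shows that it is almost surely a minimizing sequence, so Theorem 1(a) applies to it. For the laws of Theorem 2 with $r(T)>0$, however, it has no subsequence converging in $d$.

**Theorem 4** (Limit law of the Fréchet variance)**.** *Under (A2),*

$$\sqrt n\,(\hat V^*-V^*)\ \xrightarrow{\ \mathcal D\ }\ \inf_{T\in\mathcal M}\mathbb G(T), \tag{6}$$

*where $\mathbb G$ is a centered Gaussian process with covariance $\operatorname{Cov}\{D^2(X,T),D^2(X,T')\}$. The infimum is almost surely finite. It is understood over a countable subset of $\mathcal M$ whose functions $D^2(\cdot,T)$ are $L^2(P)$-dense among those of $\mathcal M$.*

*If the mean band $T$ is unique, the limit is $N(0,\operatorname{Var}D^2(X,T))$. Its variance is then consistently estimated by the sample variance of the values $d^2(X_i,\hat\mu)$, for any curve $\hat\mu$ with $\hat V(\hat\mu)\le\hat V^*+1/n$.*

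The form of (6) is familiar from stochastic programs over compact parameter sets (Shapiro, 1991). Here $\hat V^*$ is an infimum over all of $C$.

## 4 Proofs

**Proof of Lemma 1.** The window endpoints $a(t)=t-h(t)$ and $b(t)=t+h(t)$ are continuous and nondecreasing. Take $\rho>\max\{d(x,\mu),r(T)\}$, and warp $x$ so that $\|x-\mu\|_\infty\le\rho$. Define

$$s^+(t)=\min\{v\ge a(t):x(v)\ge u(t)-\rho\},\qquad s^-(t)=\min\{v\ge a(t):x(v)\le l(t)+\rho\}.$$

The time $s^+(t)$ is no later than any maximizer of $\mu$ in the window, and $s^-(t)$ is no later than any minimizer. Both therefore lie in $[a(t),b(t)]$.

We claim that $s^+$ is nondecreasing. Let $t<t'$. If $u(t')\ge u(t)$, the set defining $s^+(t')$ is contained in the set defining $s^+(t)$. If $u(t')<u(t)$, a maximizer $v$ of $\mu$ in the first window lies outside the second, so $s^+(t)\le v<a(t')\le s^+(t')$. The same argument applies to $s^-$. Hence $s=\max(s^+,s^-)$ is nondecreasing, with $s(0)=0$ and $s(1)=1$.

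The interval $J=[u(t)-\rho,\,l(t)+\rho]$ is nonempty because $\rho>r(T)$. If $x(a(t))\in J$, then $s(t)=a(t)$. Otherwise, by continuity, $s(t)$ is the first time after $a(t)$ at which $x$ enters $J$. In both cases $x(s(t))\in J$, which is (M1). Continuity of $a$ and $b$ gives $[s(t-),s(t+)]\subset[a(t),b(t)]$. For $v$ in this window, $x(v)$ is within $\rho$ of $\mu(v)\in T(t)$, which is (M2). This proves (5).

For the maximal choice of $h$, a subwindow of an admissible window is admissible, so $h(t')\ge h(t)-|t-t'|$. Thus $h$ is 1-Lipschitz. The set $\{a=0\}$ is an initial interval, on which $T$ grows, and $\{b=1\}$ is a final interval, on which it shrinks. Between them, maximality and continuity force the width to equal $2r$. If the two intervals meet, the window there is $[0,1]$, and $\operatorname{osc}(\mu)=2r$. So $F_r\mu$ is a band of radius $r$. □

**Proof of Lemma 2.** Let $s$ be a $\rho$-matching and fix $\eta>0$. Let $\omega_k$ be the modulus of continuity of $T$ at $1/k$. Put $v_j=s(j/k)$ and $I_j=T(j/k)$. The interval $I_j$ has length at most $2\rho$; call its midpoint $c_j$. By (M1), both $x(v_j)$ and $x(v_{j+1})$ are within $\rho+\omega_k$ of every point of $I_j$. By (M2), $x$ stays within $\rho+\omega_k$ of the set $I_j$ on $[v_j,v_{j+1}]$.

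Traverse this part of $x$ together with the $j$th cell of $\zeta_k$ as follows. Hold the zigzag at the lower end of $I_j$ until $x\ge c_j+\eta$. Then pause $x$ and move the zigzag to the upper end. Hold it there until $x\le c_j$, move it back, and repeat. At each move, $x$ equals $x(v_j)$, $c_j$ or $c_j+\eta$. At most $N_\eta(x)+1$ moves are needed, and this is at most $2k$ for large $k$. On reaching $v_{j+1}$, pause $x$ and finish the cell. The two curves remain within $\rho+\omega_k+\eta$ throughout, so $\limsup d(x,\zeta_k)\le D(x,T)$.

Conversely, apply Lemma 1 to $\zeta_k$ with $h(t)=\min(2/k,t,1-t)$. The resulting interval-valued curves converge uniformly to $T$, because windows away from the ends contain a whole cell, and $T(0)$ and $T(1)$ are points. By (4) and (5),

$$D(x,T)\le\max\{\liminf d(x,\zeta_k),\ r(T)\}.$$

If $\liminf d(x,\zeta_k)<r(T)$, then $x$ would have arbitrarily many oscillations of a fixed positive size. This is impossible, so the maximum equals its first term. □

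**Proof of Lemma 3.** (a) Consider consecutive increments of $T$ of size at least $3\epsilon$. Each increment within $[0,t_0]$ increases the width by at least $3\epsilon$, so there are at most $2r(T)/(3\epsilon)$ of them. The same bound holds on $[t_1,1]$. At most two increments straddle $t_0$ or $t_1$. For an $(r(T)+\epsilon)$-matching $s$, (M1) gives

$$|c(t)-x(s(t))|\le\epsilon\qquad\text{on }[t_0,t_1]. \tag{7}$$

The remaining increments therefore produce consecutive increments of $x$ of size at least $\epsilon$.

(b) Set $v_0=0$, and let $v_{j+1}$ be the first time after $v_j$ at which $|f-f(v_j)|=\epsilon$. There are at most $N$ such times after $v_0$. Round each $f(v_j)$ to a nearest point of $\epsilon\mathbb Z^2$, interpolate linearly, and continue as a constant after the last time. This polygon is within $3\epsilon$ of $f$. There are at most $(2R/\epsilon+2)^2$ choices for its first vertex and 25 for each subsequent one. Shorter vertex lists can be padded by repetition. □

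**Proof of Proposition 1.** The functions $D(\cdot,T_k)$ are 1-Lipschitz and pointwise bounded on a separable space, so a diagonal argument provides the subsequence. By (3), $r_\infty\le\inf f$. Evaluating $f$ at a constant equal to a limit point of the midpoints of the ranges of $T_k$ gives $\inf f\le\bar r$.

(a) Given $\epsilon>0$, choose $x$ with $f(x)<r_\infty+\epsilon$. Then $D(x,T_k)<r(T_k)+\epsilon$ for large $k$, so Lemma 3 shows that the sequence is totally bounded. Pass to a subsequence with $d(T_k,T_{k+1})<2^{-k}$, and warp its terms successively so that $\|T_k-T_{k+1}\|_\infty<2^{-k}$. The uniform limit is a band.

(b) By Lemma 2 we can choose zigzags $\mu_k$ of $T_k$ such that $\operatorname{osc}(\mu_k)/2\to\bar r$ and $d(\cdot,\mu_k)\to f$ on a countable dense set, hence everywhere. Let $r_k=\min\{r,\operatorname{osc}(\mu_k)/2\}$ and $S_k=F_{r_k}\mu_k$, so that $r(S_k)\to r$. Along a subsequence $D(\cdot,S_k)\to g$, and Lemma 1 gives $r\le g\le\max\{f,r\}$. Since $\inf f\le r$, it follows that $\inf g=r$. By (a), a subsequence of $S_k$ converges to a band $T$. It has radius $r$, and $D(\cdot,T)=g$ by (4). □

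**Proof of Theorem 1.** Lemma 2 and dominated convergence give $V(T)\ge V^*$ for every band. By (3),

$$\|T\|_\infty\le(E\|X\|_\infty^2)^{1/2}+V(T)^{1/2}. \tag{8}$$

A sequence with $V(T_k)\to V^*$ is therefore bounded. Take a subsequence as in Proposition 1. Dominated convergence gives $Ef^2(X)=V^*$. Part (b) of the proposition supplies a band $T$ of radius $\inf f$ with $D(\cdot,T)\le f$. Hence $T\in\mathcal M$ and $D(X,T)=f(X)$ almost surely. By continuity, $D(\cdot,T)=f$ on the support of $P$. This proves existence and (a), and it also shows that $\inf f\le r^*$.

If $\liminf r(T_k)\ge r^*$, then $r^*\le r_\infty\le\inf f\le r^*$. By Proposition 1(a), a further subsequence converges in $d$. Its limit belongs to $\mathcal M^*$, since $V$ and $r$ are continuous. This argument applies to every subsequence, which proves (b). Applied to means whose radii tend to $r^*$, it shows that $\mathcal M^*$ is nonempty and compact. □

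**Proof of Corollary 1.** (a) We may suppose that the core is not constant, so that $\operatorname{osc}(T)/2>r^*$. Let $r'$ be the essential infimum of $D(X,T)$. Apply Proposition 1 to the constant sequence $T$, for which $\inf f=D(c,T)=r^*$. If $r'>r^*$, part (b) with $r=\min\{r',\operatorname{osc}(T)/2\}$ produces a mean of radius greater than $r^*$, a contradiction.

For every $\epsilon>0$, the event $D(X,T)<r^*+\epsilon$ thus has positive probability. By (7), the core is a uniform limit of functions $x\circ s$, where $s$ is nondecreasing and $x$ has the assumed property. A bound on total variation passes to $x\circ s$ and to the limit. So does the absence of $K+1$ consecutive increments with strictly alternating signs, which characterizes continuous functions with at most $K$ monotone pieces.

(b) For $T\in\mathcal M$ we have $r(T)^2\le V^*\le V(\lambda)\le\sigma^2$. Taking $L^2$ norms in $D(\lambda,T)\le d(\lambda,X)+D(X,T)$ gives $D(\lambda,T)\le2\sigma$. Now use (3). □

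**Proof of Theorem 2.** Write $r=r(T)$. If $r=0$, take $X=c$. Suppose from now on that $r>0$, and let $T(0)=\{y_0\}$.

*Step (a): the law.* Put $z_+=l+r$ and $z_-=u-r$. Let $\mathcal A_\pm$ consist of the curves obtained from $z_\pm$ by inserting polygonal loops at finitely many times $\tau\in(0,1)$, possibly none. A loop at $\tau$ starts and ends at $z_\pm(\tau)$ and stays in $[l(\tau)-r,u(\tau)+r]$. Matchings that jump over the loops show that $D(x,T)\le r$ for all $x\in\mathcal A_\pm$. In particular, these sets are uniformly bounded.

Give mass $1/2$ to each of $\mathcal A_+$ and $\mathcal A_-$, with positive mass at every point of a countable dense subset of each. If $l$ and $u$ have bounded variation, the masses can be chosen so that (A2) holds.

Curves in $\mathcal A_\pm$ start at $y_0\pm r$. A band $T'$ starting at $y'$ therefore has $D(x,T')\ge|y_0\pm r-y'|$ on $\mathcal A_\pm$, and so $V(T')\ge r^2+(y'-y_0)^2$. Thus $T$ is a mean and $V^*=r^2$. Any mean $T'=[l',u']$ must start at $y_0$ and satisfy

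$$D(x,T')=r\qquad\text{for all }x\in\mathcal A_+\cup\mathcal A_-. \tag{9}$$

Taking $x=z_\pm$ also shows that $T'(1)=T(1)$ and $r(T')\le r$. We use primes for the other quantities attached to $T'$.

*Step (b): the core of $T'$ visits the core of $T$.* Fix $\tau_1<\dots<\tau_q$ in $[t_0,t_1]$. At each $\tau_j$, insert into $z_+$ a loop that passes $k$ times from $l(\tau_j)-r$ up to $u(\tau_j)+r$. Take an $(r+1/k)$-matching of this curve with $T'$.

Among the $k$ passages at $\tau_j$, there is one whose endpoints have partners within $1/k$ of each other. By (M2), $l'\le l(\tau_j)+1/k$ at the first partner and $u'\ge u(\tau_j)-1/k$ at the second. Letting $k\to\infty$ along a subsequence gives times $\tau_1'\le\dots\le\tau_q'$ with $T'(\tau_j')\supset T(\tau_j)$. Hence $r(T')=r$, and these inclusions are equalities. Apply this to finer and finer grids. Helly's selection theorem then gives a nondecreasing map

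$$\psi:[t_0,t_1]\to[t_0',t_1']\qquad\text{with}\qquad c'\circ\psi=c.$$

*Step (c): the bands open and close in the same way.* Fix $\tau\in(0,t_0)$. At $\tau$, insert into $z_+$ a loop that rises to $u(\tau)+r$ and returns. Up to the top of this loop, the new curve is at least $l(\tau)+r$. In an $(r+\eta)$-matching with $T'$, let $t^*$ be a partner of the top. By (M2), $u'(t^*)\ge u(\tau)-\eta$. By (M1) and continuity, $l'\ge l(\tau)-\eta$ on $[0,t^*]$.

Letting $\eta\to0$, we find that $u'$ reaches $u(\tau)$, at a first time $t^+$, and that $l'\ge l(\tau)$ on $[0,t^+]$. The same argument with $z_-$ shows that $l'$ reaches $l(\tau)$, at a first time $t^-$, and that $u'\le u(\tau)$ on $[0,t^-]$. Up to time $\max(t^+,t^-)$, the band $T'$ thus lies inside $T(\tau)$, whose length is less than $2r$. So $T'$ is still growing at that time, and it then equals $T(\tau)$.

The growing part of a band of radius $r$ contains exactly one interval of each length in $[0,2r]$. The growing parts of $T$ and $T'$ therefore agree up to reparametrization, and $c(t_0)=c'(t_0')$. Reversing time gives the same conclusion for the shrinking parts, with $c(t_1)=c'(t_1')$.

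*Step (d): the core of $T$ visits the core of $T'$.* By (9), (7) and Helly's theorem, there is a nondecreasing map $s$ with $z_+\circ s=c'$ on $[t_0',t_1']$. The curve $z_+$ equals $c$ on $[t_0,t_1]$ and is monotone on each side of this interval. Moreover, $z_+(s(t_0'))=c'(t_0')=z_+(t_0)$. If $s(t_0')<t_0$, then $z_+$ is therefore constant between these two times. The same holds at the other end. Truncating $s$ to $[t_0,t_1]$ gives a nondecreasing map $\psi'$ with $c\circ\psi'=c'$.

*Step (e): the cores agree.* If one core is constant, the other is the same constant. Otherwise, collapse the intervals of constancy of both cores. This changes neither of them up to distance zero, and the collapsed cores are still related by nondecreasing maps $\psi$ and $\psi'$.

The map $g=\psi'\circ\psi$ is nondecreasing and satisfies $c\circ g=c$. Suppose that $g(t)\ne t$. The iterates $g^k(t)$ are monotone, so they converge. The map $g^k$ preserves the values of $c$, and it sends the interval between $t$ and $g(t)$ into the shrinking interval between $g^k(t)$ and $g^{k+1}(t)$. Thus $c$ is constant between $t$ and $g(t)$, a contradiction.

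Hence $\psi'\circ\psi$ is the identity, and by symmetry so is $\psi\circ\psi'$. It follows that $\psi$ is an increasing homeomorphism. Together with Step (c), this gives $d(T,T')=0$. □

For the last two proofs, let $P_n$ be the empirical law and write $Pg=\int g\,dP$. Set

$$\ell_T=D^2(\cdot,T),\qquad R=1+2(E\|X\|_\infty^2)^{1/2},\qquad \Gamma(x)=4R(\|x\|_\infty+R).$$

By (8), every band with $V(T)$ sufficiently close to $V^*$ has norm at most $R$. For two bands of norm at most $R$, (3) and (4) give

$$|\ell_S-\ell_T|\le\Gamma\min\{1,d(S,T)\}. \tag{10}$$

Let $W_2$ be the Wasserstein distance over $(C,\|\cdot\|_\infty)$. By (4) and Minkowski's inequality,

$$\sup_{T\in\mathcal B}\big|\hat V(T)^{1/2}-V(T)^{1/2}\big|\le W_2(P_n,P)\to0\quad\text{almost surely}. \tag{11}$$

The convergence holds under (A1), because convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments (Villani, 2009, Theorem 6.9).

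**Proof of Theorem 3.** Applying (11) to each half of the sample gives $V(\tilde\mu)\to V^*$ and $\sup_{T\in\mathcal C_n}V(T)\to V^*$ almost surely. In particular, $\|\tilde\mu\|_\infty\le R$ eventually.

Fix $T^*\in\mathcal M^*$. We show that $T^*\in\mathcal C_n$ eventually. Let $g=\ell_{T^*}-\ell_{\tilde\mu}$, so that $Pg\le0$, and $|g|\le\Gamma$ whenever $\|\tilde\mu\|_\infty\le R$. Split $g$ according to whether $\Gamma>n^{1/4}$.

The part on $\{\Gamma>n^{1/4}\}$ is bounded in absolute value by $n^{-1/4}\Gamma^2$. Its population mean and its mean over the even-numbered observations are therefore $O(n^{-1/4})$ almost surely. For the other part, condition on the odd-numbered observations. By Hoeffding's inequality, its mean over the even-numbered observations exceeds its population mean by more than $n^{-1/5}/2$ with probability at most $\exp(-\lfloor n/2\rfloor n^{-9/10}/8)$.

These probabilities are summable. Almost surely, therefore, $\hat V_2(T^*)-\hat V_2(\tilde\mu)\le n^{-1/5}$ for all large $n$. Step 3 then gives $\liminf r(\hat T_n)\ge r^*$, and Theorem 1(b) completes the proof. □

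**Proof of Theorem 4.** Let $\mathbb G_n=\sqrt n(P_n-P)$, and let $\|\cdot\|_2$ be the norm of $L^2(P)$. Probabilities and expectations of suprema are outer ones. Constants denoted by $K$ depend only on $P$ and may change from line to line. For $L\ge R$, put

$$\mathcal B_L=\{T\in\mathcal B:\ \|T\|_\infty\le R,\ \ N_{3\epsilon}(T)\le3L/\epsilon+2\text{ for all }\epsilon>0\}.$$

By Lemma 3(b) and (10), the differences $\ell_S-\ell_T$ with $S,T\in\mathcal B_L$ have $L^2(P)$ bracketing entropy at most $KL/\epsilon$ at scale $\epsilon$. So do their absolute values.

We use Lemma 19.34 of van der Vaart (1998). It concerns a class $\mathcal H$ with envelope $\Gamma$, norms $\|h\|_2<\delta$, and bracketing numbers $N_{[\,]}(\epsilon)$. Up to a universal factor, it bounds $E\sup_{\mathcal H}|\mathbb G_nh|$ by

$$\int_0^\delta\sqrt{1\vee\log N_{[\,]}(\epsilon)}\,d\epsilon+\sqrt n\,P\Big(\Gamma\,1\Big\{\Gamma>\sqrt n\,\delta\big/\sqrt{1\vee\log N_{[\,]}(\delta)}\Big\}\Big).$$

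Suppose that $\delta\le1+\|\Gamma\|_2$ and that the entropy is at most $KL/\epsilon$ for $\epsilon\le\delta$. Since $P\Gamma^4<\infty$, Markov's inequality gives

$$E\sup_{h\in\mathcal H}|\mathbb G_nh|\le K\big\{(L\delta)^{1/2}+n^{-1}L^{3/2}\delta^{-9/2}\big\}. \tag{12}$$

*Step (a): filling a sample mean at several levels.* Take $\hat\mu\in C$ with $\hat V(\hat\mu)\le\hat V^*+1/n$. By (11), we may work on the event $\|\hat\mu\|_\infty\le R$. Let $L\ge R$ range over powers of two, and let $L_n$ be the largest power of two not exceeding $n^{1/8}$. Define

$$r_L=\inf\{d(x,\hat\mu):Q(x)\le L\},\qquad S_L=F_{r_L}\hat\mu.$$

Taking $x$ constant shows that $r_L\le\operatorname{osc}(\hat\mu)/2\le R$, so $S_L$ is well defined. Since $N_\epsilon(x)\le Q(x)/\epsilon$, Lemmas 1 and 3(a) give

$$S_L\in\mathcal B_L,\qquad \ell_{S_L}\le\ell_{\hat\mu}+R^2\,1\{Q>L\}. \tag{13}$$

Lemma 2 also gives $\hat V(S_L)\ge\hat V^*$. Using $|a|=2a_+-a$, we obtain

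$$P_n|\ell_{S_L}-\ell_{\hat\mu}|\le2R^2P_n(Q>L)+1/n=O_P(1)\,L^{-4},$$

uniformly in $L\le L_n$.

Apply (12) to the absolute differences from $\mathcal B_{L_n}$, with $\delta=1+\|\Gamma\|_2$. Their empirical and population means differ uniformly by $O_P((L_n/n)^{1/2})=O_P(L_n^{-7/2})$. Hence $P|\ell_{S_L}-\ell_{S_{L'}}|=O_P(1)\,L^{-7/2}$, uniformly in $L\le L'\le L_n$.

Now fix $\eta>0$. By Hölder's inequality, $Ph^2\le(P|h|)^{2/3}(Ph^4)^{1/3}$. There is thus a constant $A$ such that, for large $n$ and with probability at least $1-\eta$,

$$\|\ell_{S_L}-\ell_{S_{L'}}\|_2<\delta_L:=AL^{-7/6}\qquad\text{for all }R\le L\le L'\le L_n. \tag{14}$$

*Step (b): reduction to finitely many means.* Write $S=S_{L_n}$. Condition (A2) gives $P(Q>L_n)=o(n^{-1/2})$, so by (13),

$$\hat V(S)=\hat V^*+o_P(n^{-1/2}). \tag{15}$$

By (11), $V(S)\to V^*$ in probability. Theorem 1(a), (10) and dominated convergence then show that $\inf_{T\in\mathcal M}\|\ell_S-\ell_T\|_2\to0$ in probability.

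Consider only $L$ with $5\delta_L\le1$. Take a $\delta_L$-net of $\{\ell_T:T\in\mathcal B_L\}$ in $L^2(P)$, with log cardinality at most $KL/\delta_L$. For each net point within $3\delta_L$ of some $\ell_T$ with $T\in\mathcal M$, select one such $T$. Call the resulting finite, nonrandom set $\mathcal M_L$. For fixed $L$, on the event (14) and outside an event of probability $o(1)$, some $T\in\mathcal M_L$ satisfies $\|\ell_{S_L}-\ell_T\|_2<5\delta_L$.

*Step (c): chaining over the levels.* Let $\mathcal H_L$ consist of the differences $\ell_T-\ell_{T'}$, with $T,T'\in\mathcal B_{2L}\cup\mathcal M_L$, whose norm is less than $5\delta_L$. Its bracketing entropy is at most $KL/\epsilon$ for $\epsilon\le5\delta_L$. For $L\le L_n$ we have $n\ge L^8$, and (12) gives

$$E\sup_{h\in\mathcal H_L}|\mathbb G_nh|\le K_A\big(L^{-1/12}+L^{27/4}/n\big)\le2K_AL^{-1/12},$$

where $K_A$ also depends on $A$.

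These bounds are summable over powers of two. Write $\ell_S-\ell_T$ as a telescoping sum along $T,S_L,S_{2L},\dots,S_{L_n}$, with $T$ from Step (b). By Markov's inequality, for a sufficiently large fixed $L$,

$$\limsup_{n\to\infty}\ \Pr\Big(\mathbb G_n\ell_S<\min_{T\in\mathcal M_L}\mathbb G_n\ell_T-\eta\Big)\le2\eta. \tag{16}$$

*Step (d): the limit.* Put $Z_n=\sqrt n(\hat V^*-V^*)$. For every $T\in\mathcal M$ we have $\hat V^*\le\hat V(T)$, so $Z_n\le\mathbb G_n\ell_T$. In the other direction, (15) and $V(S)\ge V^*$ give $Z_n\ge\mathbb G_n\ell_S-o_P(1)$. By (16), every finite set $\mathcal M'$ with $\mathcal M_L\subset\mathcal M'\subset\mathcal M$ satisfies

$$\limsup_{n\to\infty}\ \Pr\Big(\Big|Z_n-\min_{T\in\mathcal M'}\mathbb G_n\ell_T\Big|>2\eta\Big)\le2\eta. \tag{17}$$

The minimum in (17) converges in law to $\min_{\mathcal M'}\mathbb G$, by the multivariate central limit theorem. Let $\eta\to0$, and let the sets $\mathcal M'$ increase to a countable set that is dense in the sense of the theorem. These Gaussian minima decrease to $\inf_{\mathcal M}\mathbb G$. By (17) they are Cauchy in probability, so their limit is finite. The limit does not depend on the dense set, because $\mathbb G(T)$ is continuous in probability as a function of $\ell_T\in L^2(P)$. The approximation (17) now yields (6).

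Finally, suppose that the mean $T$ is unique. Theorem 1(a), (10) and (11) give $\|\ell_{\hat\mu}-\ell_T\|_2\to0$ almost surely. The argument for (11), with fourth powers in place of squares, gives $P_n\ell_{\hat\mu}^2-P\ell_{\hat\mu}^2\to0$. The sample variance of the values $\ell_{\hat\mu}(X_i)$ therefore converges to $\operatorname{Var}\ell_T(X)$. □
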